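\documentclass[10pt,a4paper]{amsart}
\usepackage[left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\inte}{int}
\numberwithin{equation}{section}

\begin{document}

\title[Proving stability using a polyhedral cone]{Proving stability for the Monge-Amp\`ere equation using a polyhedral cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two convex solutions of the Dirichlet problem for the Monge-Amp\`ere equation are uniformly close when their data are close. Nystr\"om and Vestberg proved a quantitative form of this statement and based their error analysis of neural network solvers on it. We derive their estimate, with an explicit constant, directly from the definition of an Alexandrov solution. Adding a multiple of $|x_1|+\dots+|x_n|$ to a solution moves $2^n$ pieces of its set of slopes apart and opens a cube between them, and the estimate follows by adding up volumes. The proof uses no existence theorem, comparison principle, maximum principle, determinant inequality or smoothing.
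\end{abstract}
\maketitle

\section{Introduction}
The Dirichlet problem for the Monge-Amp\`ere equation,
\begin{equation}\label{prob}
\left\{
\begin{aligned}
\det D^2u&=f &&\text{in }\Omega,\\
u&=g &&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
asks for a convex function $u$ on a bounded domain $\Omega\subset\R^n$, $n\geq 1$, given a source $f\geq 0$ and boundary values $g$. It is the model for the equations of prescribed Gaussian curvature and optimal transport, see \cite{F,Gut}.

In computations one has a convex function which solves \eqref{prob} with slightly wrong data, and one needs to know how far it is from the true solution. The main theoretical result of Nystr\"om and Vestberg \cite[Proposition 6.1]{NV} answers this question. If $u_1$ and $u_2$ are convex Alexandrov solutions with data $(f_1,g_1)$ and $(f_2,g_2)$, then
\begin{equation}\label{est:main}
\norm{u_1-u_2}_{L^\infty(\Omega)}\leq \max_{\partial\Omega}|g_1-g_2|
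+C_n\diam(\Omega)\,|\Omega|^{1/n}\norm{f_1-f_2}_{L^\infty(\Omega)}^{1/n}.
\end{equation}
The sources are only assumed to be nonnegative and integrable, and the boundary values to be continuous. The solutions may therefore fail to be differentiable, and earlier proofs deal with this by calling on the general theory of Alexandrov solutions.

In this paper we prove \eqref{est:main}, with $C_n=\sqrt n/2$, without that theory. The mechanism is visible in one dimension. Adding $t|x|$ to a convex function lowers the slopes to the left of the origin by $t$, raises those to the right by $t$, and fills the gap with an interval of length $2t$. In $\R^n$ we add $t(|x_1|+\dots+|x_n|)$. The slopes coming from each orthant are translated, and a cube of volume $(2t)^n$ fits between the translates. If $u_1$ exceeds $u_2$ by too much, then all of these are slopes of $u_2$, and the volume of the cube must be accounted for by $f_2-f_1$.

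Section \ref{sec:prelim} contains the definitions and a comparison with earlier proofs, of which the closest is due to Jin, Tu and Xiong \cite{JTX}. The whole proof of \eqref{est:main} is in Section \ref{sec:proof}. In Section \ref{sec:error} we deduce the computable error bound of \cite{NV}. Appendix \ref{app}, which is not needed for \eqref{est:main}, shows that the same argument handles arbitrary Monge-Amp\`ere measures and gives the optimal pointwise constant in that setting.

\section{Preliminaries: Alexandrov solutions, earlier proofs}\label{sec:prelim}

\subsection{Alexandrov solutions}
Throughout, $\Omega\subset\R^n$ is a nonempty bounded open set, $|E|$ is the Lebesgue measure of a set $E$, and $|x|_1:=|x_1|+\dots+|x_n|$. For $u\in C(\bar\Omega)$, the sets of slopes of $u$ at $x\in\Omega$ and over $E\subset\Omega$ are
\[
\partial u(x):=\{p\in\R^n: u(y)\geq u(x)+p\cdot(y-x)\text{ for all }y\in\bar\Omega\},
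\qquad
\partial u(E):=\bigcup_{x\in E}\partial u(x).
\]
We call $u$ convex if $\partial u(x)\neq\emptyset$ for every $x\in\Omega$. For convex $\Omega$ this is the usual notion. In general it means that $u|_\Omega$ extends to a convex function $\R^n\to(-\infty,\infty]$. Adding the defining inequalities at two points gives
\begin{equation}\label{monotone}
(p-p')\cdot(x-y)\geq 0\qquad\text{for }p\in\partial u(x),\ p'\in\partial u(y).
\end{equation}

\begin{defn}\label{def:sol}
Let $f\in L^1(\Omega;[0,\infty))$ and $g\in C(\partial\Omega)$. A convex function $u\in C(\bar\Omega)$ is an \emph{Alexandrov solution} of \eqref{prob} if $u=g$ on $\partial\Omega$ and
\[
|\partial u(E)|=\int_E f\dx\qquad\text{for every Borel set }E\subset\Omega.
\]
\end{defn}

The left-hand side is denoted by $Mu(E)$, and $Mu$ is called the Monge-Amp\`ere measure of $u$. In Section \ref{sec:proof} only open sets $E$ occur. For these the measurability of $\partial u(E)$ is immediate, since $\partial u$ maps compact subsets of $\Omega$ to compact sets.

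\subsection{Earlier proofs of stability}\label{subsec:earlier}
The proof in \cite{NV} combines four results. These are the solvability of the Dirichlet problem \cite{Ha,RaTa}, the comparison principle \cite[Theorem 2.10]{F}, the Alexandrov maximum principle \cite[Theorem 2.8]{F}, and the inequality
\begin{equation}\label{superadd}
M(u+v)\geq Mu+Mv
\end{equation}
for convex $u$ and $v$ \cite[Lemma 2.9]{F}. The last of these is usually proved by smoothing $u$ and $v$, using the area formula and $\det(A+B)\geq\det A+\det B$, and passing to the limit by the weak continuity of $M$.

A familiar shortcut is to use a quadratic polynomial as a barrier. For Alexandrov solutions this still requires \eqref{superadd} and the comparison principle. Moreover, a radial barrier gives the factor $\diam(\Omega)^2$, which is worse than the factor in \eqref{est:main} on thin domains. For convex $\Omega$ this loss can be repaired with John's lemma. A barrier estimate for $C^2$ functions on the unit disk is given by V\'azquez, Lu and Nowicki \cite[Proposition 6.3]{VLN}.

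Finer estimates have been obtained with further tools. Nochetto and Zhang \cite{NZ} use the Brunn-Minkowski inequality in a discrete setting. Gallistl and Tran \cite{GT} use viscosity solutions to obtain a bound in terms of $\norm{f_1^{1/n}-f_2^{1/n}}_{L^n(\Omega)}$. Le \cite[Theorem 1.4]{Le} uses mixed Monge-Amp\`ere measures to obtain bounds weighted by the distance to the boundary. We do not reprove these refinements.

The argument closest to ours is that of Jin, Tu and Xiong \cite[Theorem 3.3]{JTX}, who bound $u_1-u_2$ in terms of the total variation of $Mu_1-Mu_2$. They solve the Dirichlet problem for $Mu_1$ plus a Dirac mass, and compare masses on the set where this solution exceeds $u_2$. They then bound the solution from below by $u_1$ plus a cone, which rests on \eqref{superadd} and the comparison principle. Thus the $L^1$ form of the estimate, the use of a cone, and the comparison of masses all appear in their work. Step 1 below is also classical, see \cite[Lemma 1.4.1]{Gut}.

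Our contribution is to compare $u_2$ directly with $u_1$ plus a \emph{polyhedral} cone. No auxiliary equation has to be solved. Since the cone is piecewise linear, the gain of mass can be read off from finitely many disjoint translates, so \eqref{superadd} and the analysis behind it are not needed either. The fact that the gradient of a convex, piecewise affine function moves pieces apart without overlap is studied, for a different purpose, by Liu and Pego \cite{LP}.

\section{Proving the stability estimate}\label{sec:proof}
The argument naturally gives a one-sided estimate involving only the integral of the positive part $(f_2-f_1)^+$, and we state it in this form.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^n$ be bounded and open. For $j\in\{1,2\}$, let $u_j\in C(\bar\Omega)$ be an Alexandrov solution of \eqref{prob} with data $f_j\in L^1(\Omega;[0,\infty))$ and $g_j\in C(\partial\Omega)$. Then
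\begin{equation}\label{est:onesided}
u_1-u_2\leq\max_{\partial\Omega}(g_1-g_2)+\frac{\sqrt n}{2}\diam(\Omega)\Big(\int_\Omega(f_2-f_1)^+\dx\Big)^{1/n}\quad\text{in }\Omega.
\end{equation}
In particular, \eqref{est:main} holds with $C_n=\sqrt n/2$.
\end{thm}

\begin{proof}
We prove \eqref{est:onesided} at an arbitrary point of $\Omega$, which we take as the origin. Put $\varepsilon:=\max_{\partial\Omega}(g_1-g_2)$ and $R:=\sqrt n\diam(\Omega)$, so that $|x|_1\leq R$ on $\bar\Omega$. Fix any $t>0$ with
\begin{equation}\label{choice}
(2t)^n>\int_\Omega(f_2-f_1)^+\dx,
\end{equation}
and let
\[
w(x):=u_1(x)-\varepsilon+t(|x|_1-R),\qquad U:=\{x\in\bar\Omega: w(x)>u_2(x)\}.
\]
Since $w\leq u_2$ on $\partial\Omega$, the set $U$ is an open subset of $\Omega$. It suffices to show that $0\notin U$. Indeed, this says that $u_1(0)-u_2(0)\leq\varepsilon+tR$, and taking the infimum over $t$ gives \eqref{est:onesided}. Suppose therefore that $0\in U$.

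\smallskip
\noindent\emph{Step 1: $\partial w(U)\subset\partial u_2(U)$.}
Let $x\in U$ and $q\in\partial w(x)$, and let $z$ minimize $y\mapsto u_2(y)-q\cdot y$ over $\bar\Omega$. Then
\[
u_2(z)-q\cdot z\leq u_2(x)-q\cdot x<w(x)-q\cdot x\leq w(z)-q\cdot z.
\]
Hence $z\in U$, and $q\in\partial u_2(z)$ by the choice of $z$.

\smallskip
\noindent\emph{Step 2: Disjoint subsets of $\partial w(U)$.}
For $\sigma\in\{-1,1\}^n$, let $U_\sigma$ be the part of $U$ in the open orthant where $\sigma_ix_i>0$ for all $i$. Pick $p_0\in\partial u_1(0)$ and consider the $2^n+1$ sets
\[
A_\sigma:=\partial u_1(U_\sigma)+t\sigma,\qquad A_0:=p_0+(-t,t)^n.
\]
Each of their elements has the form
\begin{equation}\label{form}
p'+t\tau,\quad\text{where }p'\in\partial u_1(y),\quad y\in U,\quad \tau\in[-1,1]^n,\quad \tau\cdot y=|y|_1.
\end{equation}
Here $y\in U_\sigma$ and $\tau=\sigma$ for $A_\sigma$, while $y=0$ and $\tau\in(-1,1)^n$ for $A_0$. Since $|z|_1\geq\tau\cdot z=|y|_1+\tau\cdot(z-y)$ for all $z$, we have $p'+t\tau\in\partial w(y)$. So all the sets lie in $\partial w(U)$.

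They are also pairwise disjoint. Otherwise some $p+t\sigma$, with $p\in\partial u_1(x)$ and $x\in U_\sigma$, equals an element \eqref{form} with $\tau\neq\sigma$. No coordinate of $x$ vanishes, so $\tau\cdot x<\sigma\cdot x=|x|_1$. Then
\[
(p-p')\cdot(x-y)=t(\tau-\sigma)\cdot(x-y)=t(\tau\cdot x-|x|_1)+t(\sigma\cdot y-|y|_1)<0,
\]
contrary to \eqref{monotone}.

\smallskip
\noindent\emph{Step 3: Adding the volumes.}
The sets $U_\sigma$ partition $U$ up to a null set, and translations preserve volume. By Definition \ref{def:sol} and the first two steps,
\[
(2t)^n+\int_Uf_1\dx=|A_0|+\sum_\sigma|A_\sigma|\leq|\partial u_2(U)|=\int_Uf_2\dx.
\]
This contradicts \eqref{choice}, and \eqref{est:onesided} is proved.

To obtain \eqref{est:main}, bound the integral in \eqref{est:onesided} by $|\Omega|\,\norm{f_1-f_2}_{L^\infty(\Omega)}$ and interchange $u_1$ and $u_2$.
\end{proof}

\section{Estimating the error}\label{sec:error}
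Let $u$ be an Alexandrov solution of \eqref{prob}, and let $v\in C^2(\bar\Omega)$ be a convex approximation, such as an input convex network with a smooth activation function. By the area formula, $v$ is an Alexandrov solution with source $\det D^2v$. Theorem \ref{thm:main} therefore bounds the error in terms of the residuals
\[
\rho:=\det D^2v-f\ \text{ in }\Omega,\qquad \beta:=v-g\ \text{ on }\partial\Omega.
\]
When these are Lipschitz, finitely many of their values suffice.

\begin{lem}\label{lem:finite}
Suppose that $\rho$ and $\beta$ are Lipschitz. Let $\Omega$ be partitioned into finitely many Borel sets $\Omega_j\subset B(x_j,r)$ with $x_j\in\Omega$, and let $\partial\Omega$ be covered by finitely many balls $B(y_k,s)$ with $y_k\in\partial\Omega$. Then
\begin{align*}
\norm{u-v}_{L^\infty(\Omega)}&\leq\max_k|\beta(y_k)|+s\Lip\beta\\
&\quad+\frac{\sqrt n}{2}\diam(\Omega)\Big(\sum_j|\Omega_j|\,|\rho(x_j)|+r|\Omega|\Lip\rho\Big)^{1/n}.
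\end{align*}
\end{lem}

\begin{proof}
We have $|\beta|\leq\max_k|\beta(y_k)|+s\Lip\beta$ on $\partial\Omega$, and $|\rho|\leq|\rho(x_j)|+r\Lip\rho$ on $\Omega_j$. Insert these bounds in \eqref{est:onesided} for the pairs $(u,v)$ and $(v,u)$.
\end{proof}

Any finite cover of $\Omega$ by balls $B(x_j,r)$ yields such a partition. Bounding the sum by $|\Omega|\max_j|\rho(x_j)|$ then gives \cite[Lemma 6.2]{NV}.

\section{Summary and conclusions}
We have proved the stability estimate of \cite{NV} in every dimension, with no additional assumption on the domain, the data or the solutions. Apart from the definitions, the proof uses that a continuous function on a compact set has a minimum, and that Lebesgue measure is additive and invariant under translations. The comparison principle for integrable sources, on which earlier proofs rely, comes out as the case $f_2\leq f_1$, $g_1\leq g_2$ of \eqref{est:onesided}.

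\appendix
\section{General measures and the optimal constant}\label{app}
Replacing the cube by a general polytope gives the sharp pointwise estimate of \cite[Theorem 3.3]{JTX}, which is stated there for convex domains and equal boundary values. Here we use the standard fact that $\partial u(E)$ is Lebesgue measurable for convex $u$ and Borel $E$, see \cite[Theorem 2.3]{F}. For $x_0\in\Omega$, let
\[
K:=\{q\in\R^n: q\cdot(x-x_0)\leq1\text{ for all }x\in\bar\Omega\}.
\]
This is a compact convex set containing $B(0,1/\diam(\Omega))$.

\begin{prop}\label{prop:sharp}
Let $u_1,u_2\in C(\bar\Omega)$ be convex, and let $\delta\geq0$ be such that $Mu_2(V)\leq Mu_1(V)+\delta$ for every open set $V$ with $\bar V\subset\Omega$. Then
\[
u_1(x_0)-u_2(x_0)\leq\max_{\partial\Omega}(u_1-u_2)+(\delta/|K|)^{1/n}.
\]
\end{prop}

\begin{proof}
Take $x_0=0$, write $\varepsilon$ for the maximum above, and fix $t>(\delta/|K|)^{1/n}$. Choose a convex polytope $P\subset\inte(tK)$ with $|P|>\delta$, and let $q_1,\dots,q_N$ be its vertices. Put
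\[
h(x):=\max_kq_k\cdot x,\qquad w:=u_1-\varepsilon+h-t,\qquad U:=\{x\in\bar\Omega:w(x)>u_2(x)\}.
\]
As $h<t$ on $\bar\Omega$, the set $U$ is open and $\bar U\subset\Omega$. In particular $Mu_1(U)<\infty$. Again it suffices to derive a contradiction from $0\in U$.

Let $U_k$ be the set of $x\in U$ for which $k$ is the first index with $q_k\cdot x=h(x)$. These Borel sets partition $U$, and $0\in U_1$. Let $e$ be an outer normal of a hyperplane supporting $P$ at $q_1$, and let $p_0$ minimize $e\cdot p$ over the compact set $\partial u_1(0)$. As in Steps 1 and 2 above, the sets
\[
A_k:=\partial u_1(U_k)+q_k\quad(1\leq k\leq N),\qquad A_0:=p_0+\inte P
\]
lie in $\partial w(U)\subset\partial u_2(U)$.

To see that they are disjoint, let $x\in U_k$ and $p\in\partial u_1(x)$. If $p+q_k=p'+q_l$ with $l>k$, $y\in U_l$ and $p'\in\partial u_1(y)$, then $q_k\cdot y<h(y)$ and
\[
(p-p')\cdot(x-y)=(q_l\cdot x-h(x))+(q_k\cdot y-h(y))<0,
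\]
contrary to \eqref{monotone}. Suppose next that $p+q_k=p_0+q$ with $q\in\inte P$. If $x\neq0$, then $(p-p_0)\cdot x=q\cdot x-h(x)<0$, again contrary to \eqref{monotone}. If $x=0$, then $k=1$ and $e\cdot(p-p_0)=e\cdot(q-q_1)<0$, contrary to the choice of $p_0$.

Adding the volumes gives $|P|+Mu_1(U)\leq Mu_2(U)$, which contradicts $|P|>\delta$.
\end{proof}

If $\Omega$ is convex, equality holds for $u_1=0$, $u_2(x)=\max_{q\in K}q\cdot(x-x_0)-1$ and $\delta=|K|$, since this $u_2$ vanishes on $\partial\Omega$ and has $\partial u_2(\Omega)=K$.

Proposition \ref{prop:sharp} also recovers the particular constant produced by the proof in \cite{NV}. That constant is $C_n=(c_n/2)^{1/n}$, where $c_n$ is any constant for which the Alexandrov maximum principle holds. For the cone $u_2$ just described, the defining property of $c_n$ reads
\[
1\leq c_n\diam(\Omega)^{n-1}\dist(x_0,\partial\Omega)\,|K|.
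\]
Since $\dist(x_0,\partial\Omega)\leq\diam(\Omega)/2$, it follows that $|K|^{-1/n}\leq(c_n/2)^{1/n}\diam(\Omega)$.

\end{document}
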